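\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Yh}{\widehat{Y}}
\newcommand{\Yt}{\widetilde{Y}}

\title{The Price of Equalized Odds\\ for Many Groups and Many Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We determine how much accuracy an accurate classifier must give up, in the worst case, to have exactly the same error rates in every protected group. The answer covers any number $K$ of outcome classes and any family of groups, overlapping or not. As the error rate tends to zero, equalized odds multiplies it by an explicit constant: the largest expected maximum of $K-1$ densities in the linear span of the groups. For disjoint groups, error rates add. Equalized odds is attainable with error at most the sum of the groups' errors, and no better guarantee holds for all $K$. Intersectional fairness can be far cheaper than the number of groups suggests. A classifier with error $\epsilon$ in each class can be made exactly fair for all $r$-way intersections of arbitrarily many conditionally independent attributes with error $O(\epsilon\log^{r/2}(K/\epsilon))$, and this rate is optimal for even $r$. For continuous outcomes the conclusion reverses. We find the sharp tradeoff between accuracy and approximate fairness, and show that exact fairness can destroy a nearly perfect predictor.
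\end{abstract}

\section{Introduction}

Institutions that rely on predictive algorithms are often asked to show that the algorithms' mistakes fall evenly across social groups. The standard version of this demand is \emph{equalized odds}: among people with the same outcome, the distribution of predictions should not depend on group membership \citep{hps}. Such error-rate balance generally conflicts with calibration within groups \citep{chould,kmr}. A perfect predictor escapes the conflict, so one may hope that a nearly perfect predictor can be made fair at little cost.

\citet{eg} give this hope a precise basis. For a binary outcome and two groups, they show that imbalance and miscalibration sum to a budget proportional to mean-squared error, and they conclude that accuracy and fairness are complements. Their identity constrains the unfairness of a given model. It does not say which models can be built from the available features, and so it does not say what removing imbalance would cost. They also leave multiple groups and intersectional attributes to future work.

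We study that cost. Given a classifier with error rate $\epsilon$, how accurate is the best classifier that satisfies equalized odds exactly? Exactness matters here, because the gaps between groups' error rates are small whenever the rates themselves are small, even if one group bears all the mistakes.

For two outcome classes and disjoint groups, the answer follows from the planar geometry of \citet{hps}: it suffices to level down to the worst error rate. With more classes this fails. Groups make different mistakes, and each must be given the mistakes of the others. Moreover, a correction cannot be aimed at one class, since the outcome is unobserved. Changing how predictions of one label are treated disturbs every class that is sometimes confused with that label, and those classes then need corrections of their own.

We show that all these corrections can be made consistent, and we compute their cost. The main results are as follows.
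\begin{itemize}[nosep]
\item For any family of groups and any number $K$ of classes, the worst-case error after imposing equalized odds is $\Lambda\epsilon+O(\epsilon^2)$, where $\epsilon$ bounds the initial error in each outcome-by-attribute cell. We give a formula for the \emph{price} $\Lambda$ (Proposition~\ref{prop:price}).
\item For disjoint groups, the fair error is at most the sum of the groups' errors. Among bounds that hold for every $K$, this is optimal for all error rates up to $1/2$ (Proposition~\ref{prop:add}).
\item For all $r$-way intersections of $m$ attributes that satisfy a moment condition, the fair error is $O(\epsilon\log^{r/2}(K/\epsilon))$. The bound does not involve $m$, and it requires accuracy only on average within each class (Proposition~\ref{prop:inter}). For uniform binary attributes, the price has exact order $\min(m,\log K)^{\lfloor r/2\rfloor}$ (Proposition~\ref{prop:cube}).
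\item For continuous outcomes there is no finite price. In the worst case, the root-mean-squared error grows in inverse proportion to the unfairness that is tolerated (Proposition~\ref{prop:reg}).
\end{itemize}
The upper bounds use only post-processing of the given predictor. The lower bounds apply to every randomized predictor, however it is trained.

\subsection*{Related Work}

The conflict between calibration and balance is developed by \citet{chould}, \citet{kmr} and \citet{pleiss}, and more recently by \citet{eg} and \citet{smola}. That conflict is driven by unequal base rates. The costs studied here arise even when base rates are equal.

A second literature describes the optimal fair classifier through a linear program or its Lagrange multipliers. Following \citet{hps} and \citet{agarwal}, it now covers multiple classes and overlapping groups \citep{yang,putzel,xz,zhang}. \citet{wang} characterize the fairness--accuracy frontier using Blackwell's comparison of experiments. We use the same Lagrangian as this literature, but our aim is to bound the \emph{value} of the program. For demographic parity, the value is given by a Wasserstein barycenter problem \citep{xyz}. For equalized odds with more than two classes, we know of no earlier sharp bound in terms of the unconstrained error. One obstacle is that experiments with three or more states need not have a most informative common garbling \citep{br}.

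\citet{kearns} introduced error-rate constraints for large families of intersecting groups, and \citet{molina} relate intersectional unfairness to marginal unfairness. For regression, \citet{tang} show that deterministic predictors often cannot satisfy equalized odds, and \citet{xu} studies an information-theoretic frontier between that criterion and utility. We credit borrowed techniques where they are used.

Section~\ref{sec:setting} gives definitions and Section~\ref{sec:price} derives the price. Sections~\ref{sec:disjoint} and~\ref{sec:inter} treat disjoint and intersecting groups. Section~\ref{sec:reg} turns to continuous outcomes, Section~\ref{sec:scores} to calibrated scores, and Section~\ref{sec:limits} to limitations. All proofs are in Appendix~\ref{app:proofs}.

\section{Problem Setting and Definitions}\label{sec:setting}

\subsection{Problem Setting}

Each individual has features $X$, an outcome $Y$ in a set of $K\ge2$ classes, and a \emph{profile} $A$ in a finite set $\mathcal A$. The profile records all protected attributes. Unless we say otherwise, $X$ includes $A$. Every class has positive probability. We write $\Pp_y$ and $\E_y$ for probability and expectation given $Y=y$, and we set $\mu_y(a)=\Pp_y(A=a)$.

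A \emph{group} is a set of profiles, and $\mathcal G$ is the family of protected groups. Let $V$ be the linear span of the constant function and the indicators of the groups in $\mathcal G$. Its dimension $D$ is at most $|\mathcal G|+1$.

A \emph{classifier} is a possibly randomized function of $X$ whose values are classes. We start from a \emph{base classifier} $\Yh$ with error rates
\[
\epsilon_y=\Pp_y(\Yh\ne y),\qquad \epsilon_y(a)=\Pp_y(\Yh\ne y\mid A=a).
\]
It is \emph{$\epsilon$-accurate by class} if every $\epsilon_y\le\epsilon$. It is \emph{$\epsilon$-accurate by profile} if $\epsilon_y(a)\le\epsilon$ whenever $\mu_y(a)>0$. A \emph{post-processing} is a randomized function of $(\Yh,A)$.

\subsection{Fairness Metrics}

A classifier $\Yt$ satisfies equalized odds if $\Pp_y(\Yt=z\mid A\in g)=\Pp_y(\Yt=z)$ for all classes $y,z$ and all $g\in\mathcal G$ with $\mu_y(g)>0$. For brevity we call such a classifier \emph{fair}. By linearity, fairness is equivalent to
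\begin{equation}\label{eq:eo}
\E_y\big[f(A)\one\{\Yt=z\}\big]=\E_y[f(A)]\;\Pp_y(\Yt=z)\qquad\text{for all } y,z \text{ and all } f\in V.
\end{equation}
Constant classifiers are fair. We write $e_y=\Pp_y(\Yt\ne y)$ for the error rates of $\Yt$.

Fix $\mathcal G$ and the distribution of $(Y,A)$. The \emph{worst-case fair error} is
\[
\mathcal E(\epsilon)=\sup\;\inf_{\Yt\text{ fair}}\;\max_y e_y,
\]
where the supremum is over all distributions of features that admit a classifier that is $\epsilon$-accurate by profile. We define $\mathcal E_{\rm class}(\epsilon)$ in the same way, using accuracy by class. Thus $\mathcal E\le\mathcal E_{\rm class}$.

\section{The Price of Equalized Odds}\label{sec:price}

We begin with a lemma that lets us study one class at a time. It allows the correction to depend on any finite-valued observation $W$ that determines $\Yh$.

Fix a class $y$. A \emph{list} for $y$ consists of functions $f_z\in V$, one for each label $z\ne y$, with $\E_y[f_z(A)]=1$. Writing $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, define
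\[
F^{\pm}=\max_{z\ne y}\big(\E_y[f_z(A)\mid W]\big)^{\pm}.
\]
In the main case $W=(\Yh,A)$, this is simply $F^\pm=\max_z f_z(A)^\pm$. Let
\begin{equation}\label{eq:b}
b_y=\sup_{\text{lists}}\;\E_y\Big[\one\{\Yh\ne y\}\,F^+-\one\{\Yh=y\}\,F^-\Big].
\end{equation}

\begin{lemma}\label{lem:main}
If every $b_y$ is finite, then some randomized function of $W$ is fair and has $e_y\le b_y$ for every $y$.
\end{lemma}

The number $b_y$ bounds the cost of repairing class $y$ by relabeling only people predicted to be in that class, however the other predictions have been relabeled. A fixed-point argument then makes all $K$ repairs hold at once. The work in each application is to bound $b_y$.

Define the \emph{price of equalized odds} by
\begin{equation}\label{eq:price}
\Lambda_y=\max\Big\{\E_y\big[\max_{z\ne y}f_z(A)\big]\;:\;f_z\in V,\ f_z\ge0,\ \E_y[f_z(A)]=1\Big\},\qquad \Lambda=\max_y\Lambda_y .
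\end{equation}

\begin{prop}[The exact price]\label{prop:price}
Fix any family of groups and any distribution of $(Y,A)$ with $\mu_*=\min_{y,a}\mu_y(a)>0$. Let $0<\epsilon\le\mu_*/K$.
\begin{enumerate}[label=(\alph*),nosep]
\item Every classifier that is $\epsilon$-accurate by profile has a fair post-processing with $e_y\le\Lambda_y\epsilon$ for all $y$.
\item There are features that admit such a classifier and on which every fair classifier has
\[
e_y\ge\Lambda_y\,\epsilon\,\Big(1-\frac{\max_x e_x}{(1-\epsilon)\mu_*}\Big)\qquad\text{for all }y.
\]
\end{enumerate}
Consequently $\mathcal E(\epsilon)=\Lambda\epsilon+O(\epsilon^2)$ as $\epsilon\to0$.
\end{prop}

To interpret the formula, view each $f_z$ as a reweighting of class $y$. By \eqref{eq:eo}, a fair classifier assigns label $z$ at the same rate under every such reweighting. A mistake that sends profile $a$ to label $z$ can therefore be charged at rate $f_z(a)$. The worst base classifier sends each profile's mistakes to the label where the charge is highest. Proposition~\ref{prop:price} shows that these charges account for the entire cost.

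The price depends only on $K$, on the groups, and on the demographic makeup of each class. For $K=2$ it equals one. For $k$ disjoint groups it equals $\min(k,K-1)$. The lower bound comes from taking the $f_z$ to be normalized group indicators. The upper bound follows from the next result, which places no restriction on $\epsilon$ or on the sizes of the groups.

\begin{prop}\label{prop:rank}
For any family of groups, every classifier that is $\epsilon$-accurate by profile has a fair post-processing with $e_y\le\min(D,K-1)\,\epsilon$ for all $y$.
\end{prop}

The classifiers promised here and in the next two sections can be found by the usual post-processing linear program \citep{hps,putzel}, since fairness and the bounds on $e_y$ are linear in the relabeling probabilities.

\section{Disjoint Groups}\label{sec:disjoint}

Suppose now that the profile is a single group label $G\in\{1,\dots,k\}$, that all $k$ groups are protected, and that each group appears in each class.

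\begin{prop}[Error rates add]\label{prop:add}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item If $\sum_g\epsilon_y(g)\le1$ for every $y$, there is a fair post-processing with $e_y\le\sum_g\epsilon_y(g)$ for every $y$.
\item Let $\eta_1,\dots,\eta_k\in[0,1/2]$ and $\gamma>0$. There is a problem with finitely many classes, with $Y$ independent of $G$, and with $\epsilon_y(g)=\eta_g$ for all $y$ and $g$, in which every fair classifier has
\[
\Pp(\Yt\ne Y)\ge\min\Big(1,\sum_g\eta_g\Big)-\gamma .
\]
\end{enumerate}
\end{prop}

Three consequences are worth noting. First, with two groups, fairness at most doubles the error of the worse-served group, however many classes there are. With many groups the loss can be nearly total. One hundred groups may each be classified with 99\% accuracy in every class while no fair classifier exceeds 1\% accuracy. Because $Y$ is independent of $G$ in this example, the unfairness budget of \citet{eg} is zero for every group.

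Second, part (a) says how the base classifier should be trained. Averaging over classes gives
\begin{equation}\label{eq:weighted}
\Pp(\Yt\ne Y)\le R(\Yh):=\E\bigg[\frac{\one\{\Yh\ne Y\}}{\mu_Y(G)}\bigg].
\end{equation}
Let $\Yh$ minimize $R$ over some hypothesis class, with no fairness constraint. If a fair mixture of classifiers from that class has error $e^*$, then its value of $R$ is $ke^*$, so $R(\Yh)\le ke^*$. When $ke^*\le\min_y\Pp(Y=y)$, the hypothesis of part (a) follows, and post-processing yields a fair classifier with error at most $ke^*$. By contrast, post-processing the minimizer of the \emph{unweighted} error can be worse than the best fair classifier by an unbounded factor \citep{woodworth}.

Third, the same approach works when the group is not observed at decision time, provided that the features contain a reasonable proxy $\widehat G\in\{1,\dots,k\}$. Post-processing with imperfect group information is also studied by \citet{awasthi}.

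\begin{prop}\label{prop:proxy}
Let $\alpha>1/2$. Suppose that $\Pp_y(\Yh=y,\widehat G=g\mid G=g)\ge\alpha$ for all $y,g$, and that $\sum_g\epsilon_y(g)\le2\alpha-1$ for all $y$. Then some randomized function of $(\Yh,\widehat G)$ is fair for the true groups and has
\[
e_y\le\frac{\alpha}{2\alpha-1}\sum_g\epsilon_y(g)\qquad\text{for all }y.
\]
\end{prop}

\section{Intersecting Groups}\label{sec:inter}

Let $A=(A_1,\dots,A_m)$ consist of $m$ attributes. Fix $1\le r\le m$, and protect every group obtained by specifying the values of at most $r$ attributes. Then $V$ is the space of functions of \emph{degree} at most $r$, meaning sums of functions that each depend on at most $r$ attributes.

There are on the order of $m^r$ such groups. Proposition~\ref{prop:add} might suggest that protecting all of them is hopeless when $m$ is large. Accuracy by profile is also a strong assumption when there are exponentially many profiles. Both difficulties disappear under the following moment condition, where norms are taken under $\mu_y$:
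\begin{equation}\label{eq:moment}
\|f\|_q\le H\,q^{r/2}\,\|f\|_1\qquad\text{for all } y,\ \text{all } f\in V \text{ and all } q\ge2.
\end{equation}

\begin{lemma}\label{lem:hyper}
Suppose that each $\mu_y$ is a mixture, with weights at least $\omega$, of product distributions under which every value of every attribute has probability at least $p$. Then \eqref{eq:moment} holds with $H=4^rp^{-3r/2}/\omega$.
\end{lemma}

The case $\omega=1$ covers attributes that are independent given the outcome. Mixtures allow the attributes to be strongly correlated through a latent type. In both cases $H$ does not depend on $m$.

\begin{prop}[Intersectional fairness from average accuracy]\label{prop:inter}
Assume \eqref{eq:moment} and let $0<\epsilon\le1$. Every classifier that is $\epsilon$-accurate by class has a fair post-processing with
\[
e_y\le12\,H\,\epsilon\,\big(\ln(4K/\epsilon)\big)^{r/2}\qquad\text{for all }y.
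\]
\end{prop}

The base classifier may be wrong about every member of a class who has certain profiles. Even so, all of the roughly $m^r$ groups can be given identical confusion matrices, at a cost that does not grow with $m$. This conclusion has content even for a binary outcome.

The next result shows that the logarithms are needed.

\begin{prop}\label{prop:cube}
Let $A$ be uniform on $\{-1,1\}^m$ and independent of $Y$. There are constants $c_r,C_r>0$, depending only on $r$, such that the following hold for all $m\ge r$, $K\ge2$ and $0<\epsilon\le1/2$.
\begin{enumerate}[label=(\alph*),nosep]
\item With $\ell=\min(m,\log_2K)$,
\[
c_r\min\big(1,\epsilon\,\ell^{\lfloor r/2\rfloor}\big)\le\mathcal E(\epsilon)\le C_r\min\big(1,\epsilon\,\ell^{\lfloor r/2\rfloor}\big).
\]
\item With $\ell'=\min(m,\log_2(K/\epsilon))$, we have $\mathcal E_{\rm class}(\epsilon)\ge c_r\min\big(1,\epsilon\,(\ell')^{\lfloor r/2\rfloor}\big)$.
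\end{enumerate}
\end{prop}

By part (b), the rate in Proposition~\ref{prop:inter}, capped at one, is optimal for even $r$ once $m\ge\log_2(K/\epsilon)$. Part (a) and Section~\ref{sec:price} give the price of each level of protection for $m$ uniform binary attributes:
\begin{center}
\begin{tabular}{lll}
\hline
Protected groups & Number of groups & Price $\Lambda$\\
\hline
Each attribute separately & $2m$ & $\Theta(1)$\\
All pairs & $\Theta(m^2)$ & $\Theta(\min(m,\log K))$\\
All triples & $\Theta(m^3)$ & $\Theta(\min(m,\log K))$\\
All complete profiles & $2^m$ & $\min(2^m,K-1)$\\
\hline
\end{tabular}
\end{center}
A regulator who already protects pairs can protect triples for a constant factor in the worst-case error. Protecting complete profiles can cost exponentially more.

\section{Prediction Tasks with Continuous Outcomes}\label{sec:reg}

\citet{eg} observe that a continuous outcome can relax the conflict between calibration and balance. The conflict between balance and accuracy moves in the opposite direction. Let $Y\in[0,1]$ and $G\in\{0,1\}$, with both groups present at every outcome level. We measure the unfairness of a real-valued predictor $Z$ by
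\[
U(Z)=\E\Big[d_{\rm TV}\big(\mathrm{law}(Z\mid Y,G=0),\ \mathrm{law}(Z\mid Y,G=1)\big)\Big],
\]
where $d_{\rm TV}$ is total variation distance. Equalized odds is the case $U(Z)=0$.

\begin{prop}\label{prop:reg}
Let $0<\sigma\le1/2$ and $0<\kappa\le1$. For $0<\tau\le\kappa$, put $w=2\sigma\kappa/\tau$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $|\Yh-Y|\le\sigma$ and $U(\Yh)\le\kappa$, then some randomized function $Z$ of $\Yh$ has $U(Z)\le\tau$ and $\sqrt{\MSE(Z)}\le w/\sqrt{12}+\sigma$.
\item There is a problem with $Y$ uniform and independent of $G$, and with a predictor $\Yh$ as in (a), such that for every $\tau$, every predictor with $U(Z)\le\tau$ has
\[
\sqrt{\MSE(Z)}\ge\frac1{\sqrt{12}}\cdot\frac{w}{1+w}-\sigma .
\]
\end{enumerate}
\end{prop}

The bounds agree to first order when $t=\kappa/\tau$ satisfies $1\ll t\ll1/\sigma$. In that range, dividing unfairness by $t$ requires a worst-case root-mean-squared error of about $\sigma t/\sqrt3$. Letting $\tau\to0$ shows that an exactly fair predictor improves on the constant prediction by at most $\sigma$. For two groups, then, the factor of two in Proposition~\ref{prop:add} has no analogue in regression. The optimal correction adds uniform noise, as in additive differential privacy \citep{geng}.

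The problem in part (b) is constructed adversarially. The collapse under exact fairness, however, also occurs in a smooth model and under the weaker requirement of equal \emph{mean} scores. Following \citet{eg}, write $\delta_B(y)=\E[Z\mid Y=y,G=1]-\E[Z\mid Y=y,G=0]$, and call $Z$ globally calibrated if $\E[Y\mid Z]=Z$.

\begin{prop}\label{prop:smooth}
Let $Y$ be uniform on $[0,1]$, let $G$ be a fair coin, and let $\xi$ be standard normal, all independent. Suppose the features are $G$ and $T=Y+\eta\,G\tanh(Y)+\sigma\xi$, where $\eta,\sigma>0$. Then every globally calibrated score with $\delta_B(y)=0$ for almost all $y$ is constant, even if randomization is allowed.
\end{prop}

Here $\eta$ and $\sigma$ can be arbitrarily small, so the features can predict $Y$ almost perfectly. \citet{tang} give conditions under which a non-trivial randomized predictor satisfies equalized odds in regression. Their notion of non-triviality is dependence on the inputs, which does not imply any information about the outcome.

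\section{Application to Risk Scores}\label{sec:scores}

Our results for classifiers also yield calibrated scores. Suppose that the $K$ classes are numbers in $[0,1]$, as with a binary outcome or an ordinal rating.

\begin{prop}\label{prop:score}
Let $\Yt$ be fair, with overall error $\bar e=\Pp(\Yt\ne Y)$, and let $Z=\E[Y\mid\Yt]$. Then $Z$ is globally calibrated and $\MSE(Z)\le\bar e$. For the indicator $G$ of any protected group, $\delta_B(y)=0$ wherever it is defined, and $\E\,|\Cov(Y,G\mid Z)|\le\bar e$.
\end{prop}

The net miscalibration in the accounting identity of \citet{eg} is $\delta_C=\E[\Cov(Y,G\mid Z)]$. The last quantity in the proposition is its unsigned counterpart, so it does not benefit from cancellation. Under the conditions of Proposition~\ref{prop:inter}, a single globally calibrated score therefore has no imbalance for any $r$-way intersection. Its mean-squared error and its unsigned miscalibration for each such group are both $O(\epsilon\log^{r/2}(K/\epsilon))$. In this sense, the complementarity between accuracy and fairness extends to intersecting groups and to any finite outcome.

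\section{Limitations}\label{sec:limits}

Several qualifications apply. First, our bounds concern a known population. We do not study estimation from samples, and the linear program has size proportional to the number of profiles. Second, the bounds are sharp in the worst case, and a particular problem may be much cheaper. The example in Proposition~\ref{prop:add}(b) uses a very large number of classes. Third, the guarantees require accuracy in every class, including rare ones. Fourth, the constants in Section~\ref{sec:inter} deteriorate quickly with $r$. For odd $r$, our upper and lower bounds under accuracy by class differ by a factor of order $\sqrt{\log(K/\epsilon)}$ when $m$ is large. Finally, the corrections are randomized and may make some groups worse off without helping others. Knowing the cost of equalized odds does not settle whether it should be imposed.

\appendix
\section{Proofs}\label{app:proofs}

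We use two classical results in finite dimensions. The minimax theorem \citep{sion} gives $\min_s\sup_fL=\sup_f\min_sL$ when $L$ is affine in each argument, $s$ ranges over a compact convex set, and $f$ ranges over a convex set. The fixed-point theorem of \citet{kakutani} states that a correspondence from a nonempty compact convex set to itself, with closed graph and nonempty convex values, has a fixed point. Our use of it follows the pattern of \citet{debreu}, with the classes as players.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
A randomized function of $W$ is a stochastic matrix $S(w,z)$. For a list $f$ for class $y$, put
\[
L_y(S,f)=\sum_{z\ne y}\E_y\big[f_z(A)S(W,z)\big]=\sum_{z\ne y}\E_y\big[\E_y[f_z(A)\mid W]\,S(W,z)\big].
\]
If \eqref{eq:eo} holds in class $y$, then $L_y(S,f)=e_y$ for every list. If it fails, then it fails for some $z\ne y$, because its sum over $z$ always holds. It then fails for some $h\in V$ with mean zero. Taking $f_z=1+th$, with all other members of the list equal to one, shows that $\sup_fL_y(S,f)=\infty$. Hence the closed convex set
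\[
\mathcal C_y=\{S: L_y(S,f)\le b_y\text{ for every list }f\}
\]
consists exactly of the matrices that satisfy \eqref{eq:eo} in class $y$ and have $e_y\le b_y$.

Divide the rows of $S$ into blocks according to the value of $\Yh$ that each $w$ determines. Write $(s,S_{-y})$ for $S$ with block $y$ replaced by $s$. Fix $S$ and a list $f$. In each row of block $y$, the output $y$ has coefficient zero in $L_y$, so choosing the output with the smallest coefficient contributes $-F^-$. Every other row contributes at most $F^+$. Therefore
\[
\min_sL_y((s,S_{-y}),f)\le\E_y\big[\one\{\Yh\ne y\}F^+-\one\{\Yh=y\}F^-\big]\le b_y .
\]
By the minimax theorem, $\Phi_y(S)=\{s:(s,S_{-y})\in\mathcal C_y\}$ is nonempty. The correspondence $S\mapsto\prod_y\Phi_y(S)$ has convex values and a closed graph, so it has a fixed point. That fixed point lies in every $\mathcal C_y$.
\end{proof}

In the upper bounds below, we fix a class $y$ and a list, and we write $J$ for the expectation in \eqref{eq:b}. By Lemma~\ref{lem:main}, it suffices to bound $J$ uniformly over lists. Except in Proposition~\ref{prop:proxy}, we take $W=(\Yh,A)$ and set $n=\E_y[F^-]$. Since each $f_z$ has mean one,
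\begin{equation}\label{eq:l1}
\E_y[f_z^+]\le1+n,\qquad \|f_z\|_1\le1+2n .
\end{equation}
If $\Yh$ is $\epsilon$-accurate by profile, then
\begin{equation}\label{eq:J}
J\le\epsilon\,\E_y[F^+]-(1-\epsilon)n .
\end{equation}
Finally, let $\nu$ be any distribution on profiles under which every $f_z$ has mean one. From $\nu(a)f_z(a)=1-\sum_{a'\ne a}\nu(a')f_z(a')$ we get
\begin{equation}\label{eq:point}
\nu(a)F^+(a)\le1+\sum_{a'\ne a}\nu(a')F^-(a').
\end{equation}

Two of the lower bounds use the following construction.

\begin{lemma}\label{lem:lower}
For each $y$, let $(f_{y,z})_{z\ne y}$ be a nonnegative list. Let $F_y(a)=\max_zf_{y,z}(a)$, and let $z_y(a)$ attain this maximum. Given $Y=y$ and $A=a$, let $\Yh$ equal $z_y(a)$ with probability $\epsilon$ and $y$ otherwise. Take $X=(\Yh,A)$. For a fair classifier, let $d(x,a)$ be the probability that it outputs a label other than $x$ on input $(x,a)$. Then
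\[
e_y\ge\epsilon\,\E_y\big[F_y(A)\big(1-d(z_y(A),A)\big)\big]\qquad\text{and}\qquad e_y\ge(1-\epsilon)\,\E_y[d(y,A)].
\]
\end{lemma}

\begin{proof}
By \eqref{eq:eo}, $e_y=\sum_{z\ne y}\E_y[f_{y,z}(A)\one\{\Yt=z\}]$. The integrands are nonnegative, so we may restrict them to the event $\Yt=\Yh=z_y(A)$. This gives the first inequality. The second follows from $e_y\ge\Pp_y(\Yh=y,\Yt\ne y)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:price}]
(a) Put $t=n/\mu_*$, so that $F^-\le t$ everywhere. The functions $(f_z+t)/(1+t)$ form a nonnegative list, and $f_z^+\le f_z+t$. Hence $\E_y[F^+]\le(1+t)\Lambda_y$. By \eqref{eq:J},
\[
J\le\Lambda_y\epsilon+n\big(\epsilon\Lambda_y/\mu_*+\epsilon-1\big).
\]
Bounding the maximum in \eqref{eq:price} by a sum gives $\Lambda_y\le K-1$. The coefficient of $n$ is thus at most $\epsilon K/\mu_*-1\le0$.

(b) Apply Lemma~\ref{lem:lower} to lists that attain $\Lambda_y$; these exist by compactness. Its second inequality gives $d\le\max_xe_x/((1-\epsilon)\mu_*)$ everywhere. Substituting this into the first inequality proves (b).

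Taking a class with $\Lambda_y=\Lambda$ in (b) and rearranging, we obtain
\[
\frac{\Lambda\epsilon}{1+\Lambda\epsilon/((1-\epsilon)\mu_*)}\le\mathcal E(\epsilon)\le\Lambda\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
We show that each of the two bounds can be achieved. If $K\epsilon\ge1$, a uniformly random label is fair and has error $(K-1)/K\le(K-1)\epsilon$. Otherwise, \eqref{eq:l1} gives $\E_y[F^+]\le(K-1)(1+n)$, and \eqref{eq:J} gives
\[
J\le(K-1)\epsilon+(K\epsilon-1)n\le(K-1)\epsilon.
\]

If $D\epsilon\ge1$, a constant classifier has error at most $D\epsilon$. Otherwise, consider the polytope of distributions $\nu$ on $\mathcal A$ with $\E_\nu[f]=\E_y[f]$ for all $f\in V$. It is defined by nonnegativity and $D$ linear equations, so each vertex is supported on at most $D$ profiles. Summing \eqref{eq:point} over the support of a vertex gives $\E_\nu[F^+]\le D+(D-1)\E_\nu[F^-]$. Since $\mu_y$ is a convex combination of vertices, $\E_y[F^+]\le D+(D-1)n$. Then \eqref{eq:J} gives $J\le D\epsilon+(D\epsilon-1)n\le D\epsilon$.
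\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:add}]
(a) Put $n_g=\mu_y(g)F^-(g)$ and $s=\sum_g\epsilon_y(g)$. By \eqref{eq:point} with $\nu=\mu_y$,
\[
J\le\sum_g\epsilon_y(g)(1+n-n_g)-\sum_g(1-\epsilon_y(g))n_g=s+(s-1)n\le s .
\]

(b) We use a packing argument of the kind familiar from differential privacy \citep{ht}, together with the classical count of Smirnov words \citep{fs}.

Fix $L\ge1$. Let $\Omega$ be the set of words of length at most $L$ over $\{1,\dots,k\}$ in which adjacent letters differ, including the empty word. Define $\pi_g:\Omega\to\Omega$ as follows. If a word ends in $g$, delete that letter. If it does not end in $g$ and is shorter than $L$, append $g$. Leave all other words fixed. Each $\pi_g$ is a permutation of order two. Let $\Gamma$ be the finite group that these permutations generate, composed from left to right. For $v=g_1\cdots g_j\in\Omega$, the element $\pi_v=\pi_{g_1}\cdots\pi_{g_j}$ sends the empty word to $v$. The elements $\pi_v$ are therefore distinct.

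Let $Y$ be uniform on $\Gamma$ and independent of $G$. Given $(Y,G)=(y,g)$, let $\Yh=y\pi_g$ with probability $\eta_g$, and $\Yh=y$ otherwise. Take $X=(\Yh,G)$. Consider a fair classifier that outputs $z$ with probability $S_g(x,z)$ on input $(x,g)$. Its confusion matrix $M(y,z)=\Pp_y(\Yt=z)$ satisfies, for every $g$,
\begin{align*}
M(y,z)&=(1-\eta_g)S_g(y,z)+\eta_gS_g(y\pi_g,z),\\
M(y\pi_g,z)&=\eta_gS_g(y,z)+(1-\eta_g)S_g(y\pi_g,z).
\end{align*}
Put $\theta_g=\eta_g/(1-\eta_g)\le1$. Comparing coefficients gives $M(y\pi_g,z)\ge\theta_gM(y,z)$. Give each word the weight $\theta_v=\theta_{g_1}\cdots\theta_{g_j}$, and let $Q_L=\sum_{v\in\Omega}\theta_v$. Then
\[
\sum_yM(y,z)\ge\sum_{v\in\Omega}M(z\pi_v,z)\ge Q_L\,M(z,z).
\]
Summing over $z$ shows that the accuracy $|\Gamma|^{-1}\sum_zM(z,z)$ is at most $1/Q_L$.

Let $Q=\lim_LQ_L$. If $Q=\infty$, then $1/Q_L\to0$. If $Q<\infty$, let $Q^{(g)}$ be the part of $Q$ contributed by words ending in $g$. Then $Q^{(g)}=\theta_g(Q-Q^{(g)})$, so $Q^{(g)}=\eta_gQ$. From $Q=1+\sum_gQ^{(g)}$ we get $1/Q=1-\sum_g\eta_g$. In either case, taking $L$ large proves the claim.
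\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:proxy}]
Take $W=(\Yh,\widehat G)$ and put $n'=\E_y[\one\{\Yh=y\}F^-]$. Let $c_z(g)=\mu_y(g)f_z(g)$. Then $\sum_gc_z(g)=1$, and
\begin{equation}\label{eq:proxy}
\Pp_y(W=w)\,\E_y[f_z(G)\mid W=w]=\sum_gc_z(g)\,\Pp_y(W=w\mid G=g).
\end{equation}
Fix $z$. Let $I=\{g:c_z(g)<0\}$ and $u=-\sum_{g\in I}c_z(g)$, so that the remaining coefficients sum to $1+u$. The event $\{\Yh=y,\widehat G\in I\}$ has probability at least $\alpha$ for groups in $I$, and at most $1-\alpha$ for the other groups. Summing \eqref{eq:proxy} over this event gives $-n'\le(1+u)(1-\alpha)-u\alpha$. Hence
\[
c_z(g)\le1+u\le\frac{\alpha+n'}{2\alpha-1}\qquad\text{for all } g.
\]
The right side does not depend on $z$. Using \eqref{eq:proxy} again on the event $\Yh\ne y$, we obtain
\[
J\le\frac{\alpha+n'}{2\alpha-1}\sum_g\epsilon_y(g)-n'\le\frac{\alpha}{2\alpha-1}\sum_g\epsilon_y(g).\qedhere
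\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hyper}]
Consider a product distribution in which each value of each coordinate has probability at least $p$. The hypercontractive inequality \citep[Theorem~10.21]{odonnell} states that a function of degree at most $r$ satisfies $\|f\|_q\le(\sqrt{q-1}\,p^{1/q-1/2})^r\|f\|_2$ for $q>2$. In particular, $\|f\|_q\le(q/p)^{r/2}\|f\|_2$ for $q\ge2$. H\"older's inequality gives $\|f\|_2^3\le\|f\|_1\|f\|_4^2$, so $\|f\|_2\le(4/p)^r\|f\|_1$. This proves the claim for a single product distribution. Under a mixture, $\|f\|_q$ is at most the largest of the components' $q$-norms, while $\|f\|_1$ is at least $\omega$ times the largest of their $1$-norms.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inter}]
Put $q=\ln(4K/\epsilon)>2$ and $B=3H\epsilon q^{r/2}$. If $4B\ge1$, a constant classifier meets the stated bound $4B$. Suppose that $4B<1$, and let $F=\max_z|f_z|$. By \eqref{eq:moment} and \eqref{eq:l1},
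\[
\|F\|_q\le\Big(\sum_z\|f_z\|_q^q\Big)^{1/q}\le K^{1/q}Hq^{r/2}(1+2n).
\]
Since $(K/\epsilon)^{1/q}<3$, H\"older's inequality gives
\[
\E_y[\one\{\Yh\ne y\}F]\le\epsilon^{1-1/q}\|F\|_q\le B(1+2n).
\]
Therefore
\[
J=\E_y\big[\one\{\Yh\ne y\}(F^++F^-)\big]-n\le2B(1+2n)-n\le2B.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cube}]
Put $s=\lfloor r/2\rfloor$.

\emph{Upper bound in (a).} We first claim that any $K-1$ functions $h_z$ of degree at most $2s$ satisfy
\begin{equation}\label{eq:max}
\E\big[\max_z|h_z|\big]\le C\ell^{s}\max_z\|h_z\|_1,
\end{equation}
where $C\ge1$ depends only on $r$. This is immediate for $s=0$. For $s\ge1$, apply Lemma~\ref{lem:hyper} in degree $2s$. With $q=\ln(4K)$, the left side is at most $K^{1/q}\max_z\|h_z\|_q\le3Hq^s\max_z\|h_z\|_1$. This gives \eqref{eq:max} with $\log_2K$ in place of $\ell$. Next, each $h_z$ is a combination of at most $(m+1)^{2s}$ orthonormal monomials with values $\pm1$. By the Cauchy--Schwarz inequality, $|h_z|\le(m+1)^s\|h_z\|_2\le(m+1)^s2^sH\|h_z\|_1$ everywhere. This gives \eqref{eq:max} with $m$ in place of $\ell$, and the claim follows.

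Given a list, let $h_z(a)=f_z(a)+f_z(-a)$. Monomials of odd degree cancel, so $h_z$ has degree at most $2s$. By \eqref{eq:l1}, $\|h_z\|_1\le2(1+2n)$. Also $F^+(a)\le\max_z|h_z(a)|+F^-(-a)$. With $B=2C\ell^s$, it follows that $\E_y[F^+]\le B(1+2n)+n$. Then \eqref{eq:J} gives
\[
J\le B\epsilon+n\big((2B+2)\epsilon-1\big).
\]
If $(2B+2)\epsilon\le1$, this is at most $B\epsilon$. Otherwise we use a constant classifier. In both cases, $\mathcal E(\epsilon)\le\min(1,(2B+2)\epsilon)$.

\emph{Lower bound in (a).} We use even powers of linear forms, a standard test for the largest atom of an $r$-wise independent distribution \citep[see][]{bgp}. For $1\le t\le m$ and $u\in\{-1,1\}^t$, let
\[
f_u(a)=\frac{(u_1a_1+\dots+u_ta_t)^{2s}}{\E[(A_1+\dots+A_t)^{2s}]},
\]
with $f_u=1$ if $s=0$. Then $f_u=f_{-u}$ belongs to $V$, is nonnegative, and has mean one. Its maximum $T_t\ge1$ is attained when $(a_1,\dots,a_t)=\pm u$. The denominator is at most the corresponding Gaussian moment $(2s-1)!!\,t^s$, so $T_t\ge t^s/(2s-1)!!$, where $(-1)!!=1$.

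Take $t=\min(m,\lfloor\log_2K\rfloor)\ge\ell/2$, and identify the classes with the integers modulo $K$. There are $2^{t-1}\le K-1$ pairs $\pm u$. Assign them distinct nonzero residues $j(u)$. Apply Lemma~\ref{lem:lower} with $f_{y,y+j(u)}=f_u$, with all remaining functions equal to one, and with $z_y(a)=y+j(a_1,\dots,a_t)$. Then $F_y=T_t$ everywhere. For fixed $a$, the map $y\mapsto z_y(a)$ is a bijection. Let $e_{\rm av}$ be the average of the $e_y$. Averaging both inequalities of the lemma over $y$ gives
\[
e_{\rm av}\ge\epsilon T_t\Big(1-\frac{e_{\rm av}}{1-\epsilon}\Big)\ge\epsilon T_t(1-2e_{\rm av}).
\]
Hence $e_{\rm av}\ge\epsilon T_t/(1+2\epsilon T_t)\ge\min(1,\epsilon T_t)/3$.

\emph{Part (b).} Now take $t=\min(m,\lfloor\log_2(1/\epsilon)\rfloor)\ge1$. Let $N$ be the event that $A_1=\dots=A_t=1$ and that an independent coin with success probability $2^t\epsilon$ succeeds. Then $N$ is independent of $Y$ and has probability $\epsilon$. Let $X=(A,*)$ on $N$, where $*$ is a blank symbol, and let $X=(A,Y)$ otherwise. These features admit a classifier that is $\epsilon$-accurate by class.

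Conditional on $N$, the output of any classifier is independent of $Y$. For a fair classifier, \eqref{eq:eo} with $u=(1,\dots,1)$ gives
\[
e_y=\E_y\big[f_u(A)\one\{\Yt\ne y\}\big]\ge T_t\,\epsilon\,\Pp(\Yt\ne y\mid N).
\]
Averaging over $y$ gives $e_{\rm av}\ge T_t\epsilon/2$. Finally, $\mathcal E_{\rm class}\ge\mathcal E$ and $\ell'\le\ell+2t\le3\max(\ell,t)$. The better of the two constructions proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
(a) Add to $\Yh$ independent noise that is uniform on $[-w/2,w/2]$. The mean-squared error is then at most $\sigma^2+w^2/12$. Given $Y=y$, couple the two groups' values of $\Yh$ so that they differ with probability equal to their total variation distance. When they differ, they are at most $2\sigma$ apart, and the two shifted noise distributions are within distance $2\sigma/w$. Hence $U(Z)\le2\sigma\kappa/w=\tau$.

(b) Divide $[0,1]$ into $L$ equal cells, and put $c_j=(j-1/2)/L$ for every integer $j$. Let $i$ be the largest integer with $(i+1/2)/L\le\sigma$, and put $s=i/L$. We take $L$ large, so that $i\ge1$ and $s$ is close to $\sigma$. Let $I$ be the index of the cell containing $Y$. Let $\xi=1$ if $Y$ lies in the right half of its cell, and $\xi=-1$ otherwise. Let $G$ be a fair coin and let $B$ be Bernoulli with mean $\kappa$, with $Y,G,B$ independent. Define
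\[
\Yh=c_I+s\,B\,\xi\,(2G-1),\qquad X=(\Yh,G).
\]
Then $|\Yh-Y|\le\sigma$ and $U(\Yh)=\kappa$.

Consider a predictor $Z$ with $U(Z)\le\tau$. Let $S_{g,j}$ be its distribution on input $(c_j,g)$, and put $R_j=(S_{0,j}+S_{1,j})/2$. In half $\xi$ of cell $j$, the two groups' distributions of $Z$ differ by
\[
\Delta_{j,\xi}=(1-\kappa)(S_{1,j}-S_{0,j})+\kappa(S_{1,j+\xi i}-S_{0,j-\xi i}).
\]
Thus $\Delta_{j,1}-\Delta_{j,-1}=2\kappa(R_{j+i}-R_{j-i})$. With $t_j=d_{\rm TV}(R_{j+i},R_{j-i})$, the triangle inequality gives $\sum_{j=1}^Lt_j\le L\tau/\kappa$.

The distribution of $Z$ given $I=j$ is $M_j=(1-\kappa)R_j+\frac\kappa2(R_{j-i}+R_{j+i})$. Therefore
\[
\sum_{j=1}^{L-2i}d_{\rm TV}(M_j,M_{j+2i})\le\sum_{j=1}^{L-2i}\Big((1-\kappa)t_{j+i}+\frac\kappa2(t_j+t_{j+2i})\Big)\le\frac{L\tau}{\kappa}.
\]
Along each residue class modulo $2i$ in $\{1,\dots,L\}$, construct variables $Z_j\sim M_j$ by successive maximal couplings, so that $\Pp(Z_j\ne Z_{j+2i})=d_{\rm TV}(M_j,M_{j+2i})$. Split each residue class into maximal runs on which $Z_j$ is constant. The total number $\rho$ of runs satisfies $\E[\rho]\le2i+L\tau/\kappa=L/x$, where $x=1/(2s+\tau/\kappa)$.

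The centers $c_j$ in a run are spaced $2s$ apart. A run of length $\lambda$ therefore contributes at least $s^2(\lambda^3-\lambda)/3$ to $\sum_j(Z_j-c_j)^2$. The run lengths sum to $L$, so their cubes sum to at least $L^3/\rho^2$. By Jensen's inequality,
\[
\E[(Z-c_I)^2]\ge\frac{s^2}{3}(x^2-1),\qquad\text{and hence}\qquad \sqrt{\E[(Z-c_I)^2]}\ge\frac{s(x-1)}{\sqrt3}.
\]
Now $2sx\ge(s/\sigma)\,w/(1+w)$ and $|Y-c_I|\le1/(2L)$. It follows that
\[
\sqrt{\MSE(Z)}\ge\frac1{\sqrt{12}}\cdot\frac w{1+w}-\Big(\frac{1-s/\sigma}{\sqrt{12}}+\frac{\sigma}{\sqrt3}+\frac1{2L}\Big).
\]
The term in parentheses does not depend on $\tau$ and tends to $\sigma/\sqrt3$ as $L\to\infty$. It is therefore at most $\sigma$ for large $L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Global calibration implies $0\le Z\le1$. Let $u_g$ be the convolution of the bounded function $t\mapsto\E[Z\mid T=t,G=g]$ with the $N(0,\sigma^2)$ density. Each $u_g$ extends to an entire function. Balance says that
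\[
u_0(y)=u_1(y+\eta\tanh y)
\]
for almost every $y\in[0,1]$. By the identity theorem, this equation holds for every complex $y$ other than the poles of $\tanh$. On a small punctured disc around one such pole, the left side is bounded, while $y+\eta\tanh y$ takes every value of sufficiently large modulus. Hence $u_1$ is bounded, and Liouville's theorem shows that it is constant. Then $u_0$ equals the same constant, so $\E[Z\mid Y]$ is constant. Global calibration now gives $\Var(Z)=\Cov(Y,Z)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:score}]
Iterated expectations give $\E[Y\mid Z]=Z$. Since $Z$ minimizes squared error among functions of $\Yt$, we have $\MSE(Z)\le\E[(Y-\Yt)^2]\le\bar e$. Fairness makes $\Yt$, and hence $Z$, independent of $G$ given $Y$, so $\delta_B(y)=0$. Finally, $\Cov(Y,G\mid Z)=\E[(Y-Z)(G-\frac12)\mid Z]$ and $Z-\Yt=\E[Y-\Yt\mid\Yt]$. Therefore
\[
\E\,|\Cov(Y,G\mid Z)|\le\tfrac12\E|Y-Z|\le\tfrac12\big(\E|Y-\Yt|+\E|\Yt-Z|\big)\le\E|Y-\Yt|\le\bar e.\qedhere
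\]
\end{proof}

\end{document}
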